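# FUNCTIONAL INVERSE REGRESSION BEYOND THE ROOT-n RATE UNDER HETEROSCEDASTICITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* The method of Ferré and Yao (2005) estimates the range of the covariance operator of $E(X|Y)$, for which the usual rate is root-$n$. We show that this rate can be beaten in infinite dimension, even when no conditional covariance operator is degenerate. The dimension of the range is taken as known. For each $\gamma>1$ we give a class of heteroscedastic models over which the minimax mean squared error has exact order $n^{-\gamma}$. The lower bound already holds on the rotations of one smooth model that satisfies the assumptions of Ferré and Yao, and in which the range is the Effective Dimension Reduction (EDR) space. For a family of models with Gaussian indices and conditionally Gaussian residual curves, we also show that an error $o_p(n^{-1/2})$ is generic in the sense of Baire, under a condition on the link. For a linear link with Gaussian noise, the condition is that the index explains at least half of the variance of the response.

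*Key words and phrases:* Dimension reduction, functional data analysis, heteroscedasticity, inverse regression, minimax rate.

## 1. Introduction

The spectrum of a piece of meat may depend on its fat content in two ways. The mean curve moves, and the fluctuations around the mean may change their pattern. Inverse regression is concerned with the first effect. We ask how much the second can help in estimating it.

Let $X$ take values in a separable, infinite-dimensional Hilbert space $H$, and let $Y$ be real. The functional form of the model of Li (1991), studied by Ferré and Yao (2003), is

$$Y=g(\langle\theta_1,X\rangle,\ldots,\langle\theta_D,X\rangle,\varepsilon),\tag{1}$$

with $\varepsilon$ independent of $X$. The $\theta_j$ span the EDR space $E_D$. Write $\Gamma$ and $\Gamma_e$ for the covariance operators of $X$ and $E(X|Y)$, and $S$ for the range of $\Gamma_e$. If the regression of $X$ on the indices is linear and $\Gamma_e$ has rank $D$, then $S=\Gamma E_D$.

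Ferré and Yao (2005) extended the kernel estimate of Zhu and Fang (1996) to this setting, and proposed a root-$n$ procedure that does not invert $\Gamma$. Its directions span the leading eigenspace of the estimate of $\Gamma_e$, so its target is $S$. Forzani and Cook (2007) and Cook, Forzani and Yao (2010) showed that this is the desired space only under an invariance condition, $\Gamma S=S$. More recently, Chen, Tian, Huang, Lin and Liu (2023) proved that slicing estimates $S$ with mean squared error $O(1/n)$ under weak assumptions. They also obtained the slower minimax rates for $E_D$ when invariance is not assumed. To our knowledge, no rate faster than root-$n$ has been obtained for $S$.

The following observation suggests that more is possible. Two independent vectors with a common mean and covariances $\Sigma_1,\Sigma_2$ are best combined with matrix weights. The resulting covariance is the parallel sum $(\Sigma_1^{-1}+\Sigma_2^{-1})^{-1}$ of Anderson and Duffin (1969). For nonsingular matrices it is nonsingular. For injective operators it can be zero, because the ranges of $\Sigma_1^{1/2}$ and $\Sigma_2^{1/2}$ can be dense and yet meet only at the origin; see Fillmore and Williams (1971). The slice means of $X$ are tied together by the rank of $\Gamma_e$, so a similar gain may be hoped for. However, both the covariances and the relations between the means are unknown, and good weights have large norms. We determine how much of the gain survives their estimation.

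Several ingredients are borrowed. Optimal weighting of conditional moment restrictions is classical (Chamberlain (1987)). Cook and Ni (2005) used optimal weights in multivariate inverse regression, where they improve the asymptotic variance. We regularize the weights as Carrasco and Florens (2000) do. In Monte Carlo integration, rates faster than root-$n$ come from growing families of control variates with known means (Oates, Girolami and Chopin (2017), Portier and Segers (2019)). Here the control variates depend on the unknown space itself. Delaigle and Hall (2012) found a related effect of infinite dimension in classification.

Section 2 describes the models and shows that scalar weights cannot beat root-$n$. Section 3 constructs estimates with operator-valued weights. Section 4 gives a lower bound for all estimates and an example in which the two bounds meet. Section 5 shows that a gain is generic under a condition on the link, and treats a Brownian example. Proofs are collected in Section 6.

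## 2. The Model

We observe $n$ independent copies of $(X,Y)$. Throughout, $E\|X\|^4<\infty$ and $\Gamma_e$ has known rank $D\ge1$. The mean of $X$ is not assumed known. Let $\Pi$ be the orthogonal projector onto $S$. An estimate is an orthogonal projector $\hat\Pi$ of rank $D$, and its risk is $E\|\hat\Pi-\Pi\|_{hs}^2$, in Hilbert-Schmidt norm. This is $2D$ times the criterion $R(D)$ of Ferré and Yao (2005).

We write $(x\otimes y)z=\langle x,z\rangle y$, and $\delta_1(\Sigma)\ge\delta_2(\Sigma)\ge\cdots$ for the eigenvalues of a covariance operator $\Sigma$. The *rotations* of a model are the laws of $(OX,Y)$, with $O$ an orthogonal operator on $H$. Along them, $S$ runs through all subspaces of dimension $D$.

Our upper bounds do not use (1). Our examples and lower bounds belong to the following family. Let $\theta_1,\ldots,\theta_D$ be orthonormal, and let $\xi\sim N(0,I_D)$. A *link* is a conditional density $p(y|x)$ of $Y$ given $\xi=x$ for which $E(\xi|Y)$ has nonsingular covariance. Let $\mathcal C$ be the set of continuous maps from the compact space $\mathbb R^D\cup\{\infty\}$ to the nonnegative trace-class operators on $E_D^\perp$. It is complete for the supremum of the trace norm. For $\Sigma\in\mathcal C$, put

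$$X=\sum_{j=1}^D\xi_j\theta_j+Z,\qquad Z\mid(\xi,Y)\sim N(0,\Sigma(\xi)).\tag{2}$$

Then (1) and the linearity condition hold, $S=E_D$, and $\Gamma=\Pi+E\Sigma(\xi)$. Thus these are models in which the method of Ferré and Yao has the right target. A constant $\Sigma$ gives a Gaussian regressor.

**Proposition 2.1.** *In Model (2), assume $\inf_x\operatorname{tr}\Sigma(x)>0$. Let $\hat\Gamma_e=\sum_{i,l}c_{il}X_i\otimes X_l$, where the symmetric matrix $(c_{il})$ depends only on $Y_1,\ldots,Y_n$. If $\|\hat\Gamma_e-\Gamma_e\|\to0$ in probability, then the leading rank-$D$ eigenprojector of $\hat\Gamma_e$ satisfies $\liminf nE\|\hat\Pi-\Pi\|_{hs}^2>0$.*

Sliced estimates have this form, and so does the kernel estimate with any nonrandom bandwidth and trimming level.

In finite dimension the obstacle is intrinsic. Suppose that $\Sigma(x)\ge u\otimes u$ for some $u\ne0$ and all $x$. Replacing $\theta_1$ by $\theta_1+u/\sqrt n$ in (2) moves $\Pi$ by an amount of order $n^{-1/2}$. The Kullback-Leibler divergence between the two samples is at most $1/2$, so no estimate has error $o_p(n^{-1/2})$ under both. When $D<\dim H<\infty$, such a $u$ exists as soon as every $\Sigma(x)$ is injective. This implication fails in infinite dimension.

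## 3. Estimation with Operator-Valued Weights

To deal with the unknown mean, set $\mathcal H=\mathbb R\oplus H$, $V=(1,X)$ and $d=D+1$. Let $P$ be the projector onto the $d$-dimensional space $\mathcal S$ spanned by $EV$ and $S$. The residual $e=(I-P)V$ satisfies $E(e|Y)=0$. Since $S=\mathcal S\cap H$, an estimate $\hat P$ of rank $d$ gives $\hat\Pi$ by intersecting its range with $H$. If that range lies in $H$, we choose $\hat\Pi$ arbitrarily.

We use one of two vectors of functions $w=(w_k)_{k\le K}$, both with $|w|\le1$.

* *Fixed slices:* $w_k=1_{I_k}$, where $I_1,\ldots,I_K$ are nondegenerate intervals that partition $\mathbb R$.
* *All slices:* $K=\infty$ and $w_k=2^{-k}1_{I_k}$, where $(I_k)$ enumerates the open intervals with rational endpoints.

Let $\mathcal H^K$ be the space of square-summable $K$-tuples in $\mathcal H$, and write $we$ for $(w_k(Y)e)_k$. A scalar matrix acts on tuples by taking linear combinations of their entries. An operator on $\mathcal H$ acts entry by entry. These two actions commute. We identify $\mathcal H^d$ with the linear maps from $\mathbb R^d$ to $\mathcal H$.

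Choose an isometry $B$ from $\mathbb R^d$ onto $\mathcal S$, and define the $K\times d$ matrix
$$J=E\{w(Y)(B^*V)^\top\}.$$
We assume that its smallest singular value $s$ is positive. This says that the slices lose no direction, and it is automatic when all slices are used. With $J^+=(J^\top J)^{-1}J^\top$, define for $t\ge0$

$$\Phi(t)=\inf_A\left\{E\|A(we)\|^2+t\|A-J^+\|_{hs}^2\right\}.\tag{3}$$

The infimum is over operators $A:\mathcal H^K\to\mathcal H^d$ such that $AJ=I$ and $A-J^+$ is Hilbert-Schmidt.

The choice $A=J^+$ corresponds to scalar weights. Thus $\Phi(0)$ is the least variance that can be approached with operator weights, and the second term charges for their size. The function $\Phi$ is finite and decreases to $\Phi(0)$ as $t\downarrow0$. It does not depend on $B$ and is unchanged by rotations.

The *initial estimate* of $P$ is the projector onto $d$ leading left singular vectors of the sample mean of $w(Y)\otimes V$. It is improved by the following *correction step*. The inputs are a projector $P_0=B_0B_0^*$, with $B_0$ an isometry on $\mathbb R^d$, a number $t>0$, and three new subsamples of size $m$. We denote averages over these subsamples by $E_1,E_2,E_3$.

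1. Put $z=w(Y)(I-P_0)V$ and $\hat J=E_1\{w(Y)(B_0^*V)^\top\}$.
2. Let $\hat A$ minimize $E_2\|Az\|^2+t\|A-\hat J^+\|_{hs}^2$ subject to $A\hat J=I$. Explicitly, $\hat A=(\hat J^\top W\hat J)^{-1}\hat J^\top W$ with $W=\{E_2(z\otimes z)+tI\}^{-1}$.
3. Put $\hat\Delta=\hat AE_3z$, and return the projector $P_1$ onto the range of $B_0+\hat\Delta$.

If $\hat J$ or $B_0+\hat\Delta$ has rank less than $d$, we return $P_0$.

**Theorem 3.1.** *Assume $s>0$. Take $m=\lfloor n/4\rfloor$, compute the initial estimate from $m$ observations, and apply one correction step with $t=n^{-1/4}$. Then $\|\hat\Pi-\Pi\|_{hs}=O_p(n^{-1/2})$. If $\Phi(0)=0$, then*
$$\|\hat\Pi-\Pi\|_{hs}=o_p(n^{-1/2}).$$
*Both statements hold uniformly over the rotations of the model.*

Because of the uniformity, the gain does not come from favouring particular values of $S$.

To obtain rates, we use fixed slices. For $\gamma>1$ and $\kappa\ge1$, let $\mathcal P(\gamma,\kappa)$ be the set of laws with $\operatorname{rank}\Gamma_e=D$ such that

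(B-1) $E\|X\|^4\le\kappa$, $s\ge1/\kappa$, and $\Pr(Y\in I_k)\ge1/\kappa$ for all $k$;

(B-2) $E(\langle u,e\rangle^4|Y\in I_k)\le\kappa\{E(\langle u,e\rangle^2|Y\in I_k)\}^2$ for all $k$ and all $u\in\mathcal H$;

(B-3) $\Phi(t)\le\kappa t^{1-1/\gamma}$ for $0<t\le1$.

**Theorem 3.2.** *There are an estimate and a constant $C$, depending only on $\gamma$, $\kappa$, $D$ and the slices, such that for all $n$*
$$\sup_{\mathcal P(\gamma,\kappa)}E\|\hat\Pi-\Pi\|_{hs}^2\le Cn^{-\gamma}.$$

The proof shows that a correction step turns a squared error $t$ into one of order at most $t^{1-1/\gamma}/n$. The estimate repeats the step until it reaches the order of the fixed point $n^{-\gamma}$.

## 4. The Optimal Rate

The next bound applies to every estimate, even one that knows the model up to a rotation.

**Theorem 4.1.** *In Model (2), let $\tau_n=\inf_x\sum_{j\ge n+2}\delta_j(\Sigma(x))$. For all large $n$,*
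$$\inf_{\hat\Pi}\ \sup_{\text{rotations}}E\|\hat\Pi-\Pi\|_{hs}^2\ge\frac{\tau_n}{20n}.$$

It remains to find a model in $\mathcal P(\gamma,\kappa)$ for which this bound is sharp. We want it to meet all the assumptions that Ferré and Yao (2005) place on the law of $(X,Y)$. Let $f$ be the density of $Y$ and $r(y)=E(X|Y=y)$. Besides (1), linearity and a fourth moment, these assumptions are the following.

* The operator $\Gamma$ is injective, and $\Gamma^{-1}\Gamma_e\Gamma^{-1/2}$ is Hilbert-Schmidt.
* The functions $f$ and $r$ have bounded continuous derivatives of a prescribed order, and $E(\|X\|^2|Y=\cdot)$ is continuous.
* For trimming levels $\epsilon_n\to0$, $\sqrt nE(\|r(Y)\|^21\{f(Y)<\epsilon_n\})\to0$.

**Theorem 4.2.** *Fix $D\ge1$, $\gamma>1$ and $K\ge2D+3$ slices. There is a model of the form (2) with the following properties.*

(i) *The link and $\Sigma(\cdot)$ are infinitely differentiable, and every $\Sigma(x)$ is injective on $E_D^\perp$.*

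(ii) *The assumptions above hold, for every order of differentiability and every sequence $\epsilon_n\to0$.*

(iii) *For all large $\kappa$, its rotations belong to $\mathcal P(\gamma,\kappa)$ and, as $n\to\infty$,*
$$\inf_{\hat\Pi}\sup_{\text{rotations}}E\|\hat\Pi-\Pi\|_{hs}^2\ \asymp\ \inf_{\hat\Pi}\sup_{\mathcal P(\gamma,\kappa)}E\|\hat\Pi-\Pi\|_{hs}^2\ \asymp\ n^{-\gamma}.$$

In this model the estimates of Proposition 2.1 lose a factor of order at least $n^{\gamma-1}$ in estimating the EDR space. The construction uses

$$\Sigma(x)=\chi(x)\Sigma_1+\{1-\chi(x)\}\Sigma_2,\tag{4}$$

where $\chi:\mathbb R^D\to[0,1]$ is smooth and radial, equals $1$ for $|x|\le1$, and vanishes for $|x|\ge2$. The link is such that one group of slices sees only $\Sigma_1$ and another sees only $\Sigma_2$.

These results concern the space $S$. They give no faster rate for the eigenvalues of $\Gamma_e$, nor for $E_D$ when $\Gamma S\ne S$. We do not address adaptation to $\gamma$.

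## 5. Applications

### 5.1. Generic models

We now fix the link and let $\Sigma$ vary in $\mathcal C$. Put $\tilde\xi=(1,\xi)$ and $q(y)=f(y)E(\tilde\xi|Y=y)$. For $c\in\mathbb R^d$, let
$$\iota(x,c)=\int\frac{\{c^\top q(y)\}^2}{p(y|x)}\,dy,$$
with $0/0=0$ and $a/0=\infty$ for $a>0$.

**Condition 1.** *For almost every $x$, $\iota(x,c)=\infty$ for all $c\ne0$.*

**Theorem 5.1.** *Consider Model (2) with a fixed link, and use all slices.*

(i) *Under Condition 1, there is a dense $G_\delta$ subset of $\mathcal C$ on which every $\Sigma(x)$ is injective and $\Phi(0)=0$. On this set, the estimate of Theorem 3.1 recovers the EDR space with error $o_p(n^{-1/2})$.*

(ii) *If Condition 1 fails, then $\Phi(0)>0$ whenever every $\Sigma(x)$ is nonzero.*

The estimate in (i) uses neither the link nor $\Sigma$. Part (ii) is a statement about the weights in (3), not about all estimates.

For example, let $D=1$ and $Y=\xi+\sigma\varepsilon$, with $\varepsilon$ standard normal and $\sigma>0$. The integrand in $\iota(x,c)$ is the square of a nonzero affine function of $y$, multiplied by
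$$\exp\left\{\frac{(y-x)^2}{2\sigma^2}-\frac{y^2}{1+\sigma^2}\right\}.$$
Condition 1 therefore holds if and only if $\sigma\le1$. In that case, every Gaussian regressor in (2) is a limit of regressors for which the root-$n$ rate can be beaten.

### 5.2. Time-warped Brownian motion

Take $H=L^2([0,1])$, $D=1$ and $\theta_1\equiv1$. Let $F_1,F_2$ be increasing homeomorphisms of $[0,1]$. Let $\Sigma_l$ be the covariance of $(I-\Pi)(\mathbb W\circ F_l)$, where $\mathbb W$ is a Brownian motion.

**Proposition 5.2.** *Consider (4), with the link and the slices of Theorem 4.2. Both $\Sigma_l$ are injective on $E_1^\perp$. If the measures $dF_1$ and $dF_2$ are mutually singular, then $\Phi(0)=0$.*

## 6. Appendix: Technical Results

### 6.1. Proof of Proposition 2.1

Let $u=(\xi_{i1})_{i\le n}$ and $c=(c_{il})$. Then $u^\top cu=\langle\theta_1,\hat\Gamma_e\theta_1\rangle$ has a positive limit in probability, and $|u|^2/n\to1$. Since $|cu|^2\ge(u^\top cu)^2/|u|^2$, the quantity $n|cu|^2$ exceeds a positive constant with probability tending to one.

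Given all $(\xi_i,Y_i)$, the vector $(I-\Pi)\hat\Gamma_e\theta_1=\sum_l(cu)_lZ_l$ is centered Gaussian, with mean squared norm at least $|cu|^2\inf_x\operatorname{tr}\Sigma(x)$. By the Paley-Zygmund inequality, its squared norm exceeds half of its mean with probability at least $1/12$. Finally, $\hat\Pi$ commutes with $\hat\Gamma_e$, so
$$\|(I-\Pi)\hat\Gamma_e\theta_1\|=\|(\hat\Gamma_e\Pi-\Pi\hat\Gamma_e)\theta_1\|\le2\|\hat\Gamma_e\|\,\|\hat\Pi-\Pi\|_{hs}.$$
As $\|\hat\Gamma_e\|\to\|\Gamma_e\|$ in probability, the result follows.

### 6.2. Preliminary bounds

Two projectors of rank $d$, with principal angles $\vartheta_j$, satisfy
$$\|P_0-P\|_{hs}^2=2\|(I-P_0)P\|_{hs}^2=2\sum_j\sin^2\vartheta_j.$$

It is enough to estimate $P$. Indeed, let $o=(1,0)$. Then $\Pi=P-Po\otimes Po/\|Po\|^2$, and $\|Po\|\ge1/\|EV\|$ because $\langle Po,EV\rangle=1$. The same formula gives $\hat\Pi$ when $\hat Po\ne0$, and the sine of the angle between $Po$ and $\hat Po$ is at most $\|\hat P-P\|/\|Po\|$. If $\hat Po=0$, then $\|\hat P-P\|\ge1/\|EV\|$. In both cases $\|\hat\Pi-\Pi\|_{hs}\le C_D\|EV\|\,\|\hat P-P\|_{hs}$.

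Next let $P_0$ be the initial estimate, computed from the mean $\hat M$ of $m$ copies of $w(Y)\otimes V$. We have $M=E\hat M=BJ^\top$, and
$$\|(I-P_0)\hat M\|_{hs}\le\|(I-P)\hat M\|_{hs}\le\|\hat M-M\|_{hs}.$$
Hence $s\|(I-P_0)P\|_{hs}\le\|(I-P_0)M\|_{hs}\le2\|\hat M-M\|_{hs}$, and

$$E\|P_0-P\|_{hs}^2\le\frac{8E\|V\|^2}{s^2m}.\tag{5}$$

We turn to the correction step. Put $\Sigma_e=E(e\otimes e)$ and
$$N(t)=\sum_j\min\{\delta_j(\Sigma_e),t\},\qquad\psi(t)=\Phi(t)+N(t)+t.$$
For $\Lambda\ge1$, let $\mathcal E_\Lambda$ be the event that

$$E\langle u,we\rangle^2\le\Lambda\{E_2\langle u,we\rangle^2+t\|u\|^2\}\quad\text{for all }u\in\mathcal H^K.\tag{6}$$

**Lemma 6.1.** *Let $0<\alpha<1$. There is a constant $C_*$, depending only on $\alpha$, $\Lambda$, $d$ and upper bounds for $1/s$ and $E\|V\|^2$, with the following property. If $P_0$ is nonrandom, $\|P_0-P\|_{hs}^2\le t\le1/4$ and $C_*\psi(t)\le mt$, then*
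$$\Pr\{\|P_1-P\|_{hs}^2>C_*\psi(t)/m\}\le\alpha+\Pr(\mathcal E_\Lambda^c).$$

**Proof.** Write $\psi=\psi(t)$, and note that $\psi/t\ge1$. The sign $\lesssim$ hides constants that depend only on the quantities listed; $C_*$ is chosen last. In expressions such as $E\|\hat Az\|^2$, the operator is held fixed and the expectation is over a new observation.

*Step 1: an exact linear equation.* Since $\sum_j\sin^2\vartheta_j\le1/8$, the matrix $T=B^*B_0$ has $\|T^{-1}\|\le2$. Let $\Delta=B(B_0^*B)^{-1}-B_0$. Then $B_0^*\Delta=0$, the range of $B_0+\Delta$ is $\mathcal S$, and $\|\Delta\|_{hs}^2=\sum_j\tan^2\vartheta_j\le t$.

Every $v\in\mathcal S$ satisfies $(I-P_0)v=\Delta B_0^*v$. Applying this to $v=E\{w_k(Y)V\}$ gives

$$Ez=J_0\Delta,\qquad\text{where } J_0=E\{w(Y)(B_0^*V)^\top\}=JT.\tag{7}$$

Also $z-we=w(Y)(P-P_0)V$, so that

$$\|z-we\|^2\le t\|V\|^2.\tag{8}$$

*Step 2: a good weight that meets the empirical constraint.* Choose $A$ for which the expression in (3) is at most $\psi$. Put $A_0=T^{-1}A$ and $Q=A_0-J_0^+$. Since $J_0^+=T^{-1}J^+$,
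$$QJ_0=0,\qquad E\|A_0(we)\|^2+t\|Q\|_{hs}^2\le4\psi.$$
Let $L$ be the spectral projector of $\Sigma_e$ for the eigenvalues larger than $t$. Then
$$t\operatorname{rank}L+E\|(I-L)e\|^2=N(t)\le\psi.$$

By Markov's inequality, $\|\hat J-J_0\|^2\lesssim1/m$ outside an event of probability $\alpha/3$. Fix a first subsample for which this holds. Since $m\ge C_*$, a large $C_*$ ensures that $\hat J$ has rank $d$ and $\|\hat J^+\|\le4/s$. Define
$$A'=A_0+(\hat J^+-J_0^+)(I-L)=Q+J_0^+L+\hat J^+(I-L).$$
Using $(Q+J_0^+L)J_0=L$, we find
$$A'-\hat J^+=Q+(J_0^+-\hat J^+)L,\qquad G:=A'\hat J-I=(Q+J_0^+L)(\hat J-J_0).$$
Thus $\|A'-\hat J^+\|_{hs}^2+\|A'\|^2\lesssim\psi/t$ and $\|G\|_{hs}^2\lesssim\psi/(mt)$. For large $C_*$, $\|G\|_{hs}\le1/2$. The first expression for $A'$, together with (8), gives $E\|A'z\|^2\lesssim\psi$.

Now set $A_1=(I+G)^{-1}A'$. Then $A_1\hat J=I$, $\|A_1z\|\le2\|A'z\|$, and $A_1-A'=-(I+G)^{-1}GA'$ has Hilbert-Schmidt norm at most $\|A'\|$. Therefore
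$$E\|A_1z\|^2+t\|A_1-\hat J^+\|_{hs}^2\lesssim\psi.$$

*Step 3: the variance of the fitted weight.* Let $\zeta=\psi\|V\|^2+\|(I-L)e\|^2$, so that $E\zeta\lesssim\psi$. Outside a further event of probability $\alpha/3$, $E_2\|A_1z\|^2+E_2\zeta\lesssim\psi$. By the definition of $\hat A$,
$$E_2\|\hat Az\|^2+t\|\hat A-\hat J^+\|_{hs}^2\lesssim\psi.$$
The operator $\tilde A=\hat A-\hat J^+(I-L)$ is Hilbert-Schmidt, and $\|\tilde A\|_{hs}^2+\|\hat A\|^2\lesssim\psi/t$. By (8),
$$\|\hat Az-\tilde A(we)\|^2\lesssim\zeta.$$
It follows that $E_2\|\tilde A(we)\|^2\lesssim\psi$. On $\mathcal E_\Lambda$, apply (6) to $u=\tilde A^*v$ and sum over $v$ in an orthonormal basis of $\mathcal H^d$. This gives $E\|\tilde A(we)\|^2\lesssim\psi$, and hence $E\|\hat Az\|^2\lesssim\psi$.

*Step 4: the new error.* By (7) and $\hat A\hat J=I$,
$$\hat\Delta-\Delta=\hat A(E_3z-Ez)+\hat A(J_0-\hat J)\Delta.$$
Given the first two subsamples, the first term has mean squared norm at most $E\|\hat Az\|^2/m\lesssim\psi/m$. The squared norm of the second is $\lesssim(\psi/t)\,m^{-1}t=\psi/m$. So $\|\hat\Delta-\Delta\|_{hs}^2\lesssim\psi/m$ outside a last event of probability $\alpha/3$.

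As $\psi/m\le1/(4C_*)$, this error is less than one for large $C_*$. The singular values of $B_0+\Delta$ are at least one, so $B_0+\hat\Delta$ has rank $d$ and
$$\|(I-P_1)P\|_{hs}\le\|(I-P_1)(B_0+\Delta)\|_{hs}\le\|\hat\Delta-\Delta\|_{hs}.$$
This proves the lemma.

### 6.3. Proof of Theorem 3.1

By (5), $\|P_0-P\|_{hs}^2\le t$ with probability tending to one. Let $\Omega=E(we\otimes we)$. The event $\mathcal E_1$ holds when $\|E_2(we\otimes we)-\Omega\|_{hs}\le t$, so $\Pr(\mathcal E_1^c)\le E\|e\|^4/(mt^2)\to0$. Moreover $mt\to\infty$ and $\psi(t)\to\Phi(0)$. Applying Lemma 6.1 conditionally on $P_0$ gives $\|P_1-P\|_{hs}^2=O_p(\psi(t)/n)$. All the bounds involve only quantities that are unchanged by rotations.

### 6.4. Proof of Theorem 3.2

Here constants depend only on $\gamma,\kappa,D,K$. With fixed slices, $\Omega$ is block diagonal. Its blocks are $\Omega_k=E(1\{Y\in I_k\}e\otimes e)$, and they sum to $\Sigma_e$.

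**Lemma 6.2.** *Under (B-1), $N(t)\le C\Phi(t)$.*

**Proof.** Let $a_k$ be the $k$th column of $J^+$. The $k$th row of $J$ has norm $\|E\{w_k(Y)V\}\|\ge1/\kappa$, and $\|J\|^2\le E\|V\|^2$. Hence $|a_k|\ge1/(\kappa E\|V\|^2)$.

Let $(\omega_{ki},u_{ki})_i$ be the eigenpairs of $\Omega_k$, and let $A_k:\mathcal H\to\mathcal H^d$ be the $k$th block of $A$. The expression in (3) equals
$$\sum_{k,i}\{\omega_{ki}\|A_ku_{ki}\|^2+t\|A_ku_{ki}-a_ku_{ki}\|^2\}\ge\frac12\sum_{k,i}|a_k|^2\min(\omega_{ki},t).$$
If $L'$ projects onto the span of the $u_{ki}$ with $\omega_{ki}>t$, then
$$N(t)\le t\operatorname{rank}L'+\operatorname{tr}\{(I-L')\Sigma_e\}\le\sum_{k,i}\min(\omega_{ki},t).$$
The lemma follows.

**Lemma 6.3.** *Under (B-1) and (B-2), with $\Lambda=64\kappa^4$, we have $\Pr(\mathcal E_\Lambda^c)\le C\{N(t)/(mt)\}^{1/2}$.*

**Proof.** We use the small-ball method of Koltchinskii and Mendelson (2015). Put $x_u=\langle u,we\rangle$ and $\mathcal U=\{u:Ex_u^2=1,\ t\|u\|^2\le1\}$. By homogeneity, (6) holds if $E_2x_u^2\ge1/\Lambda$ on $\mathcal U$.

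For $u\in\mathcal U$, the assumptions give $Ex_u^4\le\kappa^2$. The Paley-Zygmund inequality then gives $E\min(|x_u|,1)\ge1/(4\kappa^2)$. Also $\langle u,(\Omega+tI)u\rangle\le2$. Symmetrization, contraction (Ledoux and Talagrand (1991)) and the Cauchy-Schwarz inequality yield
$$E\sup_{u\in\mathcal U}|(E_2-E)\min(|x_u|,1)|\le4\left[\frac{2\operatorname{tr}\{\Omega(\Omega+tI)^{-1}\}}m\right]^{1/2}\le4\left\{\frac{2KN(t)}{mt}\right\}^{1/2},$$
where we used $\Omega_k\le\Sigma_e$. When the supremum is at most $1/(8\kappa^2)$, we have $E_2x_u^2\ge1/(64\kappa^4)$ on $\mathcal U$. Markov's inequality completes the proof of the lemma.

We also need the metric median of Nemirovsky and Yudin (1983). Among $j$ projectors, select one that is the center of a smallest ball containing more than half of them. Suppose that they are independent and that each is within $\epsilon$ of $P$ with probability at least $3/4$. By Hoeffding's inequality, more than half are within $\epsilon$ of $P$ with probability at least $1-\exp(-j/8)$. On this event the median is within $3\epsilon$ of $P$.

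*A bound with fixed confidence.* For a large constant $C_0\ge2d$, we construct by induction on $n$ estimates $\hat P_n$ such that, throughout the class,

$$\Pr(\|\hat P_n-P\|_{hs}^2>C_0n^{-\gamma})\le1/4.\tag{9}$$

The constants $C$ in this induction do not depend on $C_0$. Put $m=\lfloor n/27\rfloor$ and $t=9C_0m^{-\gamma}$, with $t=\infty$ if $m=0$.

If $t>1/4$, then $n\le54(36C_0)^{1/\gamma}$, and we use the initial estimate. By (5), with probability at least $3/4$ its squared error is at most
$$C/n\le CC_0^{1-1/\gamma}n^{-\gamma}.$$

If $t\le1/4$, let $P_0$ be the median of 24 copies of $\hat P_m$, computed on disjoint subsamples. By induction, $\|P_0-P\|_{hs}^2\le t$ with probability at least $1-\exp(-3)>15/16$. Apply a correction step to three other subsamples. By (B-3) and Lemma 6.2, $\psi(t)\le Ct^{1-1/\gamma}$, so
$$\psi(t)/(mt)\le CC_0^{-1/\gamma}.$$
For large $C_0$, Lemma 6.3 gives $\Pr(\mathcal E_\Lambda^c)\le1/16$, and Lemma 6.1 applies with $\alpha=1/16$. With probability at least $3/4$, the new squared error is at most
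$$Ct^{1-1/\gamma}/m\le CC_0^{1-1/\gamma}n^{-\gamma}.$$

In both cases, (9) follows once $CC_0^{-1/\gamma}\le1$.

*A bound in expectation.* We combine confidence levels as in Devroye, Lerasle, Lugosi and Oliveira (2016). For $j\le n$, let $P^{(j)}$ be the median of $j$ copies of $\hat P_{\lfloor n/j\rfloor}$, computed on disjoint subsamples. Put $\epsilon_j=3\sqrt{C_0}(2j/n)^{\gamma/2}$. Then
$$\Pr(\|P^{(j)}-P\|_{hs}>\epsilon_j)\le\exp(-j/8).$$
Take $\hat P=P^{(j)}$ for the smallest $j$ such that $\|P^{(j)}-P^{(l)}\|_{hs}\le2\epsilon_l$ whenever $j\le l\le n$.

Let $j^*\le n+1$ be the smallest index such that $\|P^{(l)}-P\|_{hs}\le\epsilon_l$ whenever $j^*\le l\le n$. If $j^*\le n$, the selected index is at most $j^*$, and so $\|\hat P-P\|_{hs}\le3\epsilon_{j^*}$. The same bound holds if $j^*=n+1$, since $\epsilon_{n+1}^2\ge2d$. As $\Pr(j^*=j+1)\le\exp(-j/8)$,
$$E\|\hat P-P\|_{hs}^2\le9\sum_{j\ge0}\epsilon_{j+1}^2\exp(-j/8)\le CC_0n^{-\gamma}.$$
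This proves the theorem.

### 6.5. Proof of Theorem 4.1

We may assume $\tau_n>0$. Tail sums of eigenvalues are Lipschitz for the trace norm, and $\{\Sigma(x)\}$ is compact. There is thus a finite-dimensional $F'\subset S^\perp$ such that the compression of each $\Sigma(x)$ to $F'$ has $\sum_{j\ge n+2}\delta_j\ge\tau_n/2$. Let $P_F$ project onto $F=S\oplus F'$.

*Reduction by symmetry.* Draw a sample from the given model. Let $W$ project onto the span of the $P_FX_i$, and let $R=I-2(P_F-W)$. This reflection fixes every $X_i$ and every vector of $F^\perp$.

Let $O$ be an independent Haar-distributed orthogonal map of $F$, extended by the identity. Given the sample, $OR$ has the same law as $O$, and both produce the observations $(OX_i,Y_i)$. Hence, for any estimate based on these observations,
$$E\|\hat\Pi-O\Pi O^*\|_{hs}^2=E\|\hat\Pi-OR\Pi RO^*\|_{hs}^2\ge\tfrac14E\|\Pi-R\Pi R\|_{hs}^2.$$
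With $U=\Pi(I-W)\Pi$, we have
$$\|\Pi-R\Pi R\|_{hs}^2=4\|W\Pi-\Pi W\|_{hs}^2=8\operatorname{tr}(U-U^2).$$
The maximal risk is therefore at least

$$E[\operatorname{tr}U\cdot1\{\operatorname{tr}U\le1/2\}].\tag{10}$$

Now $\operatorname{tr}U=\sum_j\|(I-W)\theta_j\|^2\le\sum_j\|\theta_j-n^{-1}\sum_i\xi_{ij}X_i\|^2$. The last sum does not depend on $F$ and has mean $O(1/n)$. So $\operatorname{tr}U\le1/2$ with probability at least $3/4$ for large $n$.

*Distance to the span of the data.* Let $G$ be the Gram matrix of the $P_FZ_i$, and let $d_i$ be the distance from $P_FZ_i$ to the span of the others. Condition on all the indices and on these other vectors. Then $d_i^2$ is distributed as $\sum_ja_jg_j^2$, with independent standard normal $g_j$ and $a_1\ge a_2\ge\cdots\ge0$. Interlacing gives $\sum_{j\ge3}a_j\ge\tau_n/2$. In particular, $G$ is almost surely invertible.

Lower $a_1$ and $a_2$ to $a_3$, and call the resulting sum $Q$. For $\epsilon>0$, Gaussian integration by parts gives
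$$1\ge E\frac Q{Q+\epsilon}=\sum_ja_jE\left\{\frac1{Q+\epsilon}-\frac{2a_jg_j^2}{(Q+\epsilon)^2}\right\}\ge\Big(\sum_{j\ge3}a_j\Big)E\frac1{Q+\epsilon}.$$
Thus, given the indices, $(G^{-1})_{ii}=d_i^{-2}$ has mean at most $2/\tau_n$. The off-diagonal entries of $G^{-1}$ have conditional mean zero, as one sees by changing the sign of a single $Z_i$. With $u=(\xi_{i1})_i$, it follows that $E(u^\top G^{-1}u)\le2n/\tau_n$. Furthermore,
$$\operatorname{tr}U\ge\|(I-W)\theta_1\|^2\ge\min_{a\in\mathbb R^n}\{(1-a^\top u)^2+a^\top Ga\}=\frac1{1+u^\top G^{-1}u}.$$
By Markov's inequality, $\operatorname{tr}U\ge\tau_n/(\tau_n+4n)$ with probability at least $1/2$. So (10) is at least $\tau_n/\{4(\tau_n+4n)\}$. Since $\tau_n$ is bounded, the theorem follows.

### 6.6. Proof of Theorem 4.2

*The link.* Divide the slices into three nonempty groups. For $l=1,2$, group $l$ has $D+1$ slices, labelled $(l,0),\ldots,(l,D)$. For each slice choose a smooth density $f_k$ with compact support in its interior, and a smooth density $\varphi_k$ with compact support in $\{f_k>0\}$. Let $\bar f_l$ be the average of the $f_k$ in group $l$.

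Choose smooth radial functions $\pi_1,\pi_2,\pi_3\ge0$ with sum one, none identically zero, such that $\pi_1(x)=0$ for $|x|\ge1$ and $\pi_2(x)=0$ for $|x|\le2$. For small $\epsilon>0$,
$$p(y|x)=\sum_{l=1}^3\pi_l(x)\bar f_l(y)+\epsilon\sum_{l=1}^2\pi_l(x)\sum_{j=1}^D\tanh(x_j)\{\varphi_{l,j}(y)-\varphi_{l,0}(y)\}$$
is a smooth conditional density. Put $p_l=E\pi_l(\xi)$ and $c_l=\epsilon E\{\pi_l(\xi)\xi_1\tanh\xi_1\}>0$. Since $\tanh$ is odd,
$$f=\sum_{l=1}^3p_l\bar f_l,\qquad fr=\sum_{l=1}^2c_l\sum_{j=1}^D(\varphi_{l,j}-\varphi_{l,0})\theta_j.$$
Thus $f$ and $r$ are smooth and compactly supported, and $r$ vanishes wherever $f$ is below some positive constant. This gives the smoothness and trimming assumptions.

For the same reason, the law of $|\xi|$ given $Y$ depends only on the group containing $Y$. Under (4), $E(\|X\|^2|Y=\cdot)$ is therefore constant on each of three disjoint compact sets that carry $Y$, and it has a continuous version.

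For $l=1,2$, the rows of $J$ in group $l$ have first entry $p_l/d$. Their remaining entries form $c_l$ times the $j$th coordinate vector for slice $(l,j)$ with $j\ge1$, and $-c_l(1,\ldots,1)$ for slice $(l,0)$. These $d$ rows are linearly independent. So $\Gamma_e$ has rank $D$, (B-1) holds for large $\kappa$, and there is a $d\times K$ matrix $a_l$, supported on the columns of group $l$, with $a_lJ=I$. When $a_lw(Y)\ne0$, we have $\Sigma(\xi)=\Sigma_l$ almost surely.

Given $(\xi,Y)$, the variable $\langle u,Z\rangle$ is centered normal with variance $\chi(\xi)v_1+\{1-\chi(\xi)\}v_2$, where $v_l=\langle u,\Sigma_lu\rangle$. This variance is constant in each of the first two groups. In the third it is at most $v_1+v_2$, and its conditional mean is at least a fixed multiple of $v_1+v_2$. Since $e=Z$, (B-2) follows.

For operators $R$ and $L$ of finite rank, consider the weight
$$A=J^++(a_1-J^+)R+(a_2-J^+)(L-R).$$
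It satisfies $AJ=I$ and $A(wZ)=a_1wRZ+a_2w(L-R)Z+J^+w(I-L)Z$. With $Z^{(l)}\sim N(0,\Sigma_l)$, we obtain

$$\Phi(t)\le C\left\{E\|RZ^{(1)}\|^2+E\|(L-R)Z^{(2)}\|^2+E\|(I-L)Z\|^2+t\|R\|_{hs}^2+t\|L\|_{hs}^2\right\}.\tag{11}$$

*The covariances.* Let $(u_j)_{j\ge1}$ be an orthonormal basis of $E_D^\perp$. For each $j\ge2$ choose a positive integer $\nu(j)<j$ of the opposite parity, in such a way that $\nu$ takes every positive integer value infinitely often. Put $v_1=u_1$, $v_j=u_j+u_{\nu(j)}/2$, and
$$\Sigma_1=\sum_{j\text{ odd}}j^{-\gamma}v_j\otimes v_j,\qquad\Sigma_2=\sum_{j\text{ even}}j^{-\gamma}v_j\otimes v_j.$$

Both operators are injective on $E_D^\perp$. Indeed, suppose that $x=\sum_jx_ju_j$ is orthogonal to every $v_j$ with $j$ odd. For each even $i$, infinitely many coordinates of $x$ equal $-x_i/2$, so $x_i=0$. The odd coordinates then vanish too. The argument for $\Sigma_2$ is the same. Hence every $\Sigma(x)$ is injective, and so is $\Gamma$. As $\Gamma$ is the identity on $S$, we have $\Gamma^{-1}\Gamma_e\Gamma^{-1/2}=\Gamma_e$. This completes (i) and (ii).

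For an integer $p\ge1$, let $L$ project onto the span of $u_1,\ldots,u_p$, which is also the span of $v_1,\ldots,v_p$. For $j\le p$, put $Rv_j=0$ if $j$ is odd and $Rv_j=v_j$ if $j$ is even. Let $R$ vanish on the orthogonal complement of this span. The finite expansion
$$u_j=v_j-\tfrac12v_{\nu(j)}+\tfrac14v_{\nu(\nu(j))}-\cdots$$
and the bound $\|v_j\|\le3/2$ show that $\|Ru_j\|\le3$ for $j\le p$. Therefore $\|R\|_{hs}^2\le9p$, and $\|Rv_j\|\le9/2$ for all $j$. Only the terms with $j>p$ contribute to the three expectations in (11), so
$$\Phi(t)\le C(p^{1-\gamma}+tp).$$
The choice $p=\lceil t^{-1/\gamma}\rceil$ gives (B-3). The model and its rotations thus belong to $\mathcal P(\gamma,\kappa)$ for large $\kappa$, and Theorem 3.2 gives the upper bounds in (iii).

The compression of $\Sigma_1$ to the span of the odd $u_j$ is diagonal, with entries $j^{-\gamma}$. The same holds for $\Sigma_2$ and the even $u_j$. Each $\Sigma(x)$ dominates $\Sigma_1/2$ or $\Sigma_2/2$, so $\delta_j(\Sigma(x))\ge(2j)^{-\gamma}/2$. Hence $\tau_n\ge cn^{1-\gamma}$ for some $c>0$, and Theorem 4.1 gives the lower bounds.

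### 6.7. Proof of Theorem 5.1

Here $e=Z$ and $J=\int wq^\top$, which does not depend on $\Sigma$. For each $A$, the quantity $E\|A(wZ)\|^2$ is continuous on $\mathcal C$. The sets $\{\Phi(0)<\epsilon\}$ are therefore open. We show that they are dense under Condition 1.

*Scalar weights for a given $x$.* Take $x$ as in Condition 1. Consider the pairs $(h,\int hq)$, where $h$ is a finite real linear combination of the $w_k$. They form a dense subspace of $L^2(p(\cdot|x))\times\mathbb R^d$. Indeed, if $(v,-c)$ is orthogonal to all of them, then $vp(\cdot|x)=c^\top q$ almost everywhere. This gives $\iota(x,c)=\int v^2p(\cdot|x)<\infty$, so $c=0$ and $v=0$.

It follows that there are $\mathbb R^d$-valued combinations $h$ with $\int|h|^2p(\cdot|x)$ arbitrarily small and $\int hq^\top$ arbitrarily close to $I$. Multiplying by the inverse of this matrix, we may take $h=aw$ with $aJ=I$.

Choose a sequence $(a_i)$ that is dense, in Hilbert-Schmidt norm, among the matrices with finitely many nonzero columns and $aJ=I$. The functions $\rho_i(x)=\int|a_iw|^2p(\cdot|x)$ are bounded, and $\inf_i\rho_i(x)=0$ almost everywhere. By dominated convergence, $E\min_{i\le M}\rho_i(\xi)<\epsilon$ for some $M$. Approximating the indicators of the sets on which each $\rho_i$ is the first to attain the minimum, we obtain a continuous partition of unity $\chi_1,\ldots,\chi_M$ on $\mathbb R^D\cup\{\infty\}$ with
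$$E\sum_i\chi_i(\xi)\rho_i(\xi)<\epsilon.$$

*A small perturbation.* The maps $\Sigma$ whose values are all supported on one finite-dimensional subspace $F\subset S^\perp$ are dense in $\mathcal C$. Fix such a map. Since $H$ is infinite-dimensional, there are isometries $U_1,\ldots,U_M$ from $F$ onto mutually orthogonal subspaces of $(S\oplus F)^\perp$. For $0<\eta\le1$, put
$$Z'=\sum_i\chi_i(\xi)(I+\eta U_i)Z.$$
Its conditional covariance belongs to $\mathcal C$ and tends to $\Sigma$ as $\eta\to0$.

The finite-rank operators $R_i=\eta^{-1}(I+\eta U_i)U_i^*$ satisfy
$$R_iZ'=\chi_i(\xi)(I+\eta U_i)Z,\qquad\sum_iR_iZ'=Z'.$$
Let $A=J^++\sum_i(a_i-J^+)R_i$. Then $AJ=I$ and
$$A(wZ')=\sum_i\chi_i(\xi)\,a_iw(Y)\,(I+\eta U_i)Z.$$
By convexity, $E\|A(wZ')\|^2\le4\epsilon\sup_x\operatorname{tr}\Sigma(x)$, whatever $\eta$ is. Since $\epsilon$ and $\eta$ are arbitrary, density follows. By Baire's theorem, $\{\Phi(0)=0\}$ is a dense $G_\delta$.

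*Injectivity.* For an orthonormal basis $(u_i)$ of $S^\perp$, put
$$\sigma_i(\Sigma)=\inf_{t>0}\sup_x\langle t\{\Sigma(x)+tI\}^{-1}u_i,u_i\rangle.$$
Each $\sigma_i$ is upper semicontinuous. They all vanish on the dense set of maps that dominate a constant injective operator. Their common zero set is thus a dense $G_\delta$. On it every $u_i$ is orthogonal to the kernel of every $\Sigma(x)$, so these kernels are trivial. Intersecting the two $G_\delta$ sets and applying Theorem 3.1 proves (i).

For (ii), let $AJ=I$, $z\in\mathcal H$ and $|c|=1$. Then $\int A(w(y)z)\,c^\top q(y)\,dy=(c_jz)_j$. If $\iota(x,c)$ is finite, the Cauchy-Schwarz inequality gives
$$\|z\|^2\le\iota(x,c)\int\|A(w(y)z)\|^2p(y|x)\,dy.$$
Since $Y$ and $Z$ are independent given $\xi$,
$$\Phi(0)\ge E\frac{\operatorname{tr}\Sigma(\xi)}{\inf_{|c|=1}\iota(\xi,c)},$$
which is positive under the assumptions of (ii).

### 6.8. Proof of Proposition 5.2

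For $u\perp\theta_1$, we have $\langle u,\Sigma_lu\rangle=\int_0^1(\int_v^1u)^2\,dF_l(v)$. Since $dF_l$ has full support, this vanishes only for $u=0$.

For $a\in C^1([0,1])$, define the bounded operator $R_0h=ah-\int_0^\cdot a'h$. It maps constants to constants, and it maps $\mathbb W\circ F_l$ to $\int_0^\cdot a\,d(\mathbb W\circ F_l)$. In (11), take $t=0$ and $R=(I-\Pi)R_0L$, and let the finite-rank projectors $L$ increase to the identity of $E_1^\perp$. We obtain
$$\Phi(0)\le C\left\{\int a^2\,dF_1+\int(1-a)^2\,dF_2\right\}.$$
The right side tends to zero when $a$ approaches, in $L^2(dF_1+dF_2)$, the indicator of a set that carries $dF_2$ and is null for $dF_1$.
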